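\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Exact Local Fixed-Time Control of Unknown Analytic Systems with
Finitely Many Events: A Spectral Criterion for Almost Every Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when an unknown analytic system can be learned and brought
exactly to rest, within a fixed time, by finitely many sample-and-hold updates.
The plant has $n$ states and $m$ inputs, its input matrix is known, and its
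drift ranges over an infinite-dimensional class of bounded holomorphic maps.
The linearization is controllable and has a Diophantine spectrum, which holds
almost everywhere, and the initial state is near the equilibrium. Call the
equilibrium an oscillatory saddle if it has stable eigenvalues, unstable
eigenvalues, and a nonreal eigenvalue. At every other equilibrium, $2n+m+3$
events and exact state measurements identify the entire drift and steer the
state exactly to the origin, with no basis and no excitation assumption. At a
sink or a source, a number of events independent of the measurement error
$\delta$ gives terminal accuracy $O(\delta)$. At a generic oscillatory saddle
with a constant input matrix, every deterministic controller that respects the
state and input bounds fails, for some drift, to reach the origin in finitely
many events. Accuracy $\varepsilon$ is then attainable with
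$O(\log\log\log(1/\varepsilon))$ events, and this order is optimal for
single-input plants.
\end{abstract}

\section{Introduction}

A networked controller often has to meet a deadline, work without a model, and
transmit few commands. Fixed-time stabilization addresses the first
requirement \cite{Polyakov}, learning from integral trajectory data the second
\cite{Modares}, and event triggering the third \cite{Han}. Designs that combine
all three typically guarantee convergence only to a residual set. It is
natural to ask whether this residual comes from the designs or from the
problem itself.

Vu \emph{et al.} \cite{Vu} combined an integral least-squares identifier, an
inverse-optimal cost, and an event-triggered critic. They assumed finite
excitation of a chosen basis and obtained practical fixed-time stability.
Their residual contains both the approximation error of the basis and the
positive triggering margin that excludes Zeno behavior. Kokolakis
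\emph{et al.} \cite{Kokolakis} obtained predefined-time learning, but with
known dynamics and continuous actuation. Karafyllis and Krstic \cite{KK}
identified finitely many parameters in finite time through event-triggered
updates of the estimate. Padmanabhan and Ornik \cite{PO} approached a target
with infinitely many held inputs computed from a driftless approximation. Yu
and Chen \cite{YC} exhibited Zeno behavior in finite-time consensus under
particular triggering rules.

A separate literature asks what one experiment can identify. Sontag
\cite{Sontag} and Boull\'e \emph{et al.} \cite{Boulle} treated analytic
families with finitely many parameters. Sontag and Wang \cite{SW} found a
smooth input that is universal for analytic systems, but it is not piecewise
constant. Shumaylov \emph{et al.} \cite{Shumaylov} studied when a trajectory
is a uniqueness set for analytic functions. They observed that a planar spiral
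is one and that a first integral is an obstruction, but did not consider
control.

These results do not decide whether exact convergence is compatible with
finitely many events when the unknown drift has no finite parametrization.
This paper decides the question locally, for analytic drifts, constant input
matrices, and almost every linearization (Corollary~\ref{cor:main}). The
linearization is assumed controllable and Diophantine throughout. First,
unless the equilibrium is an oscillatory saddle, one held input and exact
measurements determine the whole drift, and $2n+m+3$ events give exact
fixed-time convergence (Theorem~\ref{thm:exact}). Second, at sinks and sources
a bounded number of events reaches the level of the measurement error, however
small that error is. For every admissible spectrum a triple-logarithmic number
nearly reaches it (Theorem~\ref{thm:noise}). These two results allow a known
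state-dependent input matrix. Third, at generic oscillatory saddles no
deterministic triggering and learning rule with bounded inputs achieves exact
convergence for all drifts without Zeno behavior. For one input, the triple
logarithm is also necessary (Theorem~\ref{thm:lower}).

The results concern what the data make possible. No claim is made about
computational cost, the size of the constants, or optimality of the transient.

\section{Problem Formulation and Data-Driven System Identification}

\subsection{Problem Formulation}

The plant is
\begin{equation}
 \dot x=f(x)+g(x)u,\qquad x\in\Omega:=\{x\in\R^n:|x|\le1\},\qquad
 u\in\R^m,\ |u|\le\bar u .
\end{equation}
Let $\BB_\rho$ be the open ball of radius $\rho$ in $\CC^n$, and fix $R_0>1$.
A holomorphic map is called real if it is real at real points. The matrix $g$
is known, and is real, holomorphic, and bounded on $\BB_{R_0}$. Put $B:=g(0)$.
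The controller observes a measurable signal $y$ with $|y(t)-x(t)|\le\delta$,
where $\delta\ge0$ is known. For $\delta>0$ write $\Lambda:=\log(1/\delta)$.

\begin{definition}[Event-triggered controller]
A controller selects event instants $0=t_0<t_1<\cdots$, finitely or infinitely
many, and holds a value $u_k$ with $|u_k|\le\bar u$ from $t_k$ until the next
event. For every $t$, the record $y|_{[0,t]}$ determines the event instants in
$[0,t]$ and the values selected at them.
\end{definition}

This covers all deterministic static, dynamic, self-triggered, and
clock-driven rules, with arbitrary learning laws.

\begin{assumption}[Analytic drift]\label{as:f}
For a known $M>0$ and a known compact set $\cA\subset\R^{n\times n}$, the
drift belongs to the class $\cF$ of maps $f(x)=Ax+h(x)$ with $A\in\cA$. Here
$h$ is real and holomorphic on $\BB_{R_0}$, with $|h|\le M$, $h(0)=0$, and
$Dh(0)=0$.
\end{assumption}

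\begin{assumption}[Controllability and nonresonance]\label{as:A}
There are $\gamma,\nu>0$ such that, for each $A\in\cA$, the pair $(A,B)$ is
controllable and the vector $\lambda\in\CC^n$ of eigenvalues of $A$ satisfies
\begin{equation}\label{eq:dio}
 |k\cdot\lambda|\ge\gamma|k|^{-\nu},\qquad k\in\mathbb Z^n\setminus\{0\}.
\end{equation}
\end{assumption}

Almost every real matrix satisfies \eqref{eq:dio} with $\nu=n$ and some
$\gamma$. Indeed, near a matrix with simple spectrum, the real eigenvalues and
the real and imaginary parts of the conjugate pairs define a submersion into
$\R^n$. The real or the imaginary part of $k\cdot\lambda$ is a nonzero integer
form in these coordinates, so the Borel--Cantelli lemma applies.

\begin{definition}[Spectral types]
The matrix $A$ is a \emph{sink} if it is Hurwitz and a \emph{source} if $-A$
is Hurwitz. It is an \emph{oscillatory saddle} if it has an eigenvalue with
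positive real part, one with negative real part, and at least one nonreal
eigenvalue.
\end{definition}

If $A$ is not an oscillatory saddle, there is $\omega\in\{1,-1,i\}$ with
\begin{equation}\label{eq:omega}
 \re(\omega\lambda_j)\le0,\qquad j=1,\dots,n .
\end{equation}

Assumptions~\ref{as:f} and~\ref{as:A} are in force throughout. The positive
constants $c$ and $C$ may change from line to line. They depend on the known
problem data, but not on $f$, $\delta$, or the noise. By \eqref{eq:dio} the
eigenvalues are uniformly separated, so the unit eigenbases are uniformly well
conditioned.

\begin{lemma}[Siegel linearization \cite{Siegel}]\label{lem:siegel}
For each $f\in\cF$ there is an injective holomorphic map $\psi$ from the unit
polydisc into $\BB_1$ with $\psi(0)=0$ and
$f(\psi(z))=D\psi(z)\operatorname{diag}(\lambda)z$. The columns of $D\psi(0)$
are eigenvectors of $A$ whose common length $c>0$ is independent of $f$.
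\end{lemma}

The uniformity holds because Siegel's majorants depend only on $n,\gamma,\nu$
and a bound for the field in eigencoordinates. In the coordinates $z$, the
free response is $e^{t\lambda}z:=(e^{t\lambda_j}z_j)_j$. Moreover,
$\psi^{-1}(x)=D\psi(0)^{-1}x+O(|x|^2)$ on a ball independent of $f$.

\subsection{Sample-and-Hold Experiment}

Let $\tau\le c$ be a small hold time. The letter $G$ denotes any quantity of
the form $\tau^{-C}$.

\begin{lemma}[Steering a model]\label{lem:steer}
If $s\le\tau^{C}$, then any model $\hat f\in\cF$ can be steered between any
two points of norm at most $s$ by $n$ input values, each held for time $\tau$.
The states and inputs are bounded by $Gs$.
\end{lemma}

\begin{proof}
Let $\hat A=D\hat f(0)$, $A_\tau=e^{\tau\hat A}$, and
$B_\tau=\int_0^\tau e^{t\hat A}B\,dt$. Since
$\tau^{-j-1}(A_\tau-I)^jB_\tau=\hat A^jB+O(\tau)$, the matrix
$\mathcal C=[A_\tau^{n-1}B_\tau,\dots,B_\tau]$ has a right inverse
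$\mathcal C^+$ of norm at most $G$. The endpoint reached from $x$ under the
stacked input $\mathbf u$ is
$A_\tau^nx+\mathcal C\mathbf u+\mathcal R(x,\mathbf u)$, where
$\mathcal R(0,0)=0$ and $|D\mathcal R|\le C(|x|+|\mathbf u|)$. For a target
$x'$, the map
$\mathbf u\mapsto\mathcal C^+(x'-A_\tau^nx-\mathcal R(x,\mathbf u))$ is
therefore a contraction of a ball of radius $Gs$.
\end{proof}

The controller works in rounds. It uses the integral identity of \cite{Vu} in
set-membership form \cite{MV}. A model $\hat f\in\cF$ is \emph{consistent} if
\[
 \Big|y(t)-y(s)-\int_s^t\big(\hat f(y)+g(y)u\big)\Big|\le C_1\delta
\]
for all $s<t$ in the elapsed part of the round. Rounds last at most one time
unit, so $C_1$ can be chosen to make the true drift consistent. Every
consistent model then satisfies
\begin{equation}\label{eq:cons}
 \Big|\int_s^t(f-\hat f)(x)\Big|\le C\delta .
\end{equation}

A \emph{round} with parameters $(r,\tau)$ starts from $|x|\le r$ and holds
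$2n+m+2$ values, each for time $\tau$.
\begin{itemize}
\item[(a)] \emph{Excitation.} Hold $0,re_1,\dots,re_m$, where the $e_j$ are
the coordinate vectors. Select a consistent model $\hat f_1$. Let $x^\sharp$
be the sum of a unit eigenbasis of $D\hat f_1(0)$, chosen invariant under
conjugation so that $x^\sharp$ is real.
\item[(b)] \emph{Positioning.} Apply the $n$ values that steer $\hat f_1$ from
the current measurement to $rx^\sharp$.
\item[(c)] \emph{Probe.} Hold $u=0$. Then select a consistent model
$\hat f_2$.
\item[(d)] \emph{Steering.} Apply the $n$ values that steer $\hat f_2$ from
the current measurement to $0$.
\end{itemize}
The round is \emph{admissible} if $\delta\le r^2$ and $r\le\tau^{C_*}$, for a
fixed and sufficiently large $C_*$. This makes each of the finitely many
quantities $Gr$ below small, so the state and input constraints hold.

Let $G_0r$ be the bound in Lemma~\ref{lem:steer} for the model trajectories in
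(b) and (d), whose endpoints have norm $O(r)$. Put
$E(\hat f):=\sup_{|x|\le G_0r}|f(x)-\hat f(x)|$. By Gronwall's inequality, the
plant misses the target of either stage by at most
\begin{equation}\label{eq:miss}
 C\big(\delta+E(\hat f)\big).
\end{equation}

\subsection{Integral Data-Driven Identification}

\begin{lemma}[Linear part]\label{lem:linear}
In an admissible round, each model $\hat f$ consistent with stage (a)
satisfies $|A-D\hat f(0)|\le Gr$ and $E(\hat f)\le Gr^2$. The probe starts at
a point $\psi(z)$ with
\begin{equation}\label{eq:z}
 cr\le|z_j|\le Cr,\qquad j=1,\dots,n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat A=D\hat f(0)$, and let $x^\circ$ be the response of the linear
system $(A,B)$ from the same state. During (a), $|x|\le Cr$ and
$|x-x^\circ|\le Cr^2$. By \eqref{eq:cons},
$I(t):=(A-\hat A)\int_0^tx^\circ$ is $O(r^2)$.

On each hold interval $p_A(d/dt)I''=0$, where $p_A$ is the characteristic
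polynomial of $A$. After the interval is rescaled to $[0,1]$, these equations
form a relatively compact family. Equivalence of norms on their solution
spaces bounds the one-sided derivatives of $I$ up to order $n+1$ by $Gr^2$.
When the input jumps by $\Delta u$, the derivative $I^{(j+2)}$ jumps by
$(A-\hat A)A^jB\Delta u$. The vectors $\Delta u/r$ form a fixed basis of
$\R^m$, so controllability gives $|A-\hat A|\le Gr$. Hence
$E(\hat f)\le Gr^2$.

By \eqref{eq:miss}, stage (b) ends at $rx^\sharp+O(Gr^2)$. The spectral
projections of $A$ and $D\hat f_1(0)$ differ by $O(Gr)$. Thus each
eigencoordinate of this point has modulus $r(1+O(Gr))$, which gives
\eqref{eq:z}.
\end{proof}

Along the probe, distinct monomials in $z$ evolve with distinct exponents. The
next lemma separates them by interpolation. Related estimates on exponential
curves appear in \cite{CP}.

\begin{lemma}[Taylor coefficients from one arc]\label{lem:coef}
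Let $H(z)=\sum_\alpha H_\alpha z^\alpha$ be bounded by $C$ on the unit
polydisc, and let $\max_j|z_j|\le\rho\le c$. Suppose that
$F(t):=H(e^{t\lambda}z)$ satisfies $|F|\le\eta$ on the complex disc
$|t|\le\tau/2$. Then, for all integers $K\ge2$ and all $|\alpha|\le K$,
\[
 |H_\alpha z^\alpha|\le(K/\tau)^{CK^n}\big(\eta+\rho^{K+1}\big).
\]
\end{lemma}

\begin{proof}
The truncation
$F_K(t)=\sum_{|\alpha|\le K}H_\alpha z^\alpha e^{t\alpha\cdot\lambda}$ has
$d\le(K+1)^n$ terms. Since $|H_\alpha|\le C$, it is bounded by
$\eta+(C\rho)^{K+1}$ on the disc. Let
\[
 q_\alpha(s)=\prod_{|\alpha'|\le K,\ \alpha'\ne\alpha}
 \frac{s-\alpha'\cdot\lambda}{(\alpha-\alpha')\cdot\lambda}.
\]
Then $H_\alpha z^\alpha=(q_\alpha(d/dt)F_K)(0)$. By \eqref{eq:dio}, the moduli
of the coefficients of $q_\alpha$ sum to at most $(CK^{1+\nu})^d$. Cauchy's
estimate for derivatives of order less than $d$ costs a further factor of at
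most $d!\,(2/\tau)^d$.
\end{proof}

\begin{lemma}[Identification from one held input]\label{lem:id}
Consider an admissible round.
\begin{itemize}
\item[(i)] If $A$ is not an oscillatory saddle, every holomorphic function on
$\BB_{R_0}$ that vanishes on the probe arc is zero. In particular,
$\hat f_2=f$ when $\delta=0$.
\item[(ii)] There is an absolute constant $\theta\in(0,1)$ such that
$E(\hat f_2)\le(K/\tau)^{CK^n}(\delta^\theta+r^{K+1})$ for all $K\ge2$.
\item[(iii)] Suppose that $\cA$ consists of sinks and sources, and fix $r$ and
$\tau$. There is $\beta_1\in(0,1)$ such that
$\sup_\Omega|f-\hat f_2|\le\exp(-\Lambda^{\beta_1})$ for all small $\delta>0$,
uniformly in the drift, the initial state, and the noise.
\end{itemize}
\end{lemma}

\begin{proof}
Measure time from the start of the probe.

(i) Let $H$ be the given function composed with $\psi$. By \eqref{eq:omega},
$F(t)=H(e^{t\lambda}z)$ is holomorphic within distance $2$ of the ray
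$\omega[0,\infty)$. It vanishes on $[0,\tau]$, so
\[
 \sum_\alpha H_\alpha z^\alpha e^{s\omega\alpha\cdot\lambda}=0\quad(s\ge0),
 \qquad \sum_\alpha|H_\alpha z^\alpha|<\infty .
\]
The values $\re(\omega\alpha\cdot\lambda)$ form a locally finite subset of
$(-\infty,0]$. If $H\ne0$, choose $\alpha$ with $H_\alpha\ne0$ for which this
value is largest. Multiply the series by $e^{-s\omega\alpha\cdot\lambda}$ and
average over $[0,S]$. The exponents are distinct, so dominated convergence
gives $H_\alpha z^\alpha=0$ as $S\to\infty$. This contradicts \eqref{eq:z}.

(ii) Let $H$ be a component of $(f-\hat f_2)\circ\psi$. The primitive
$\int_0^tF$ is bounded by $C$ on $|t|<2\tau$, and by $C\delta$ on $[0,\tau]$.
The two-constants theorem on the slit disc bounds it by $C\delta^\theta$ on
$|t|\le\tau$. Hence $|F|\le G\delta^\theta$ on $|t|\le\tau/2$. If
$|x|\le G_0r$, then $w=\psi^{-1}(x)$ satisfies $|w_j|\le G|z_j|$, so
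\[
 |H(w)|\le G^K\sum_{|\alpha|\le K}|H_\alpha z^\alpha|+(Gr)^{K+1}.
\]
Lemma~\ref{lem:coef} gives the claim.

(iii) The idea is to apply Lemma~\ref{lem:coef} at a point of the analytically
continued trajectory that is much closer to the origin. Constants may now
depend on $r$ and $\tau$. By compactness, $\re(\omega\lambda_j)\le-c$ for
$\omega=1$ or $\omega=-1$. Thus, for some $c_0\in(0,1)$ and every $s\ge0$, the
function $F$ from (ii) is holomorphic and bounded by $C$ on the disc with
center $\omega s$ and radius $c_0(1+s)$.

By the three-circles theorem, a bound $C\epsilon$ on the concentric disc of a
quarter of this radius gives a bound $C\epsilon^{1/2}$ on the disc of half the
radius. The latter contains the quarter disc at $s'$ whenever
$1+s\le1+s'\le(1+c_0/8)(1+s)$. Starting from the bound on $|t|\le\tau/2$ and
taking $O(\log s)$ steps, one obtains a constant $p$ such that
\[
 |F(t)|\le C\exp(-c\Lambda s^{-p})\qquad\text{for }|t-\omega s|\le1
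 \text{ and large }s.
\]

Take $s=\Lambda^{1/(p+2)}$, $K=\lfloor s^{1/(n+1)}\rfloor$, and
$z'=e^{\omega s\lambda}z$. Then $e^{-C_2s}\le|z_j'|\le e^{-c_2s}$ for suitable
constants. Apply Lemma~\ref{lem:coef} at $z'$ with $\eta=Ce^{-cs^2}$. Its
prefactor is $e^{o(s)}$, so $|H_\alpha|\le\exp(C_2s|\alpha|-c_2sK/2)$ for
$|\alpha|\le K$. This is at most $e^{-c_2sK/4}$ when
$|\alpha|\le c_2K/(4C_2)$, and all other coefficients are bounded by $C$.
Therefore $|H|\le Ce^{-cK}$ on the polydisc of radius $1/2$. The image of this
polydisc under $\psi$ contains a fixed complex ball. The three-circles theorem
on complex lines through $0$ extends the bound, with a smaller $c$, to
$\Omega$. Any $\beta_1<1/((p+2)(n+1))$ is suitable.
\end{proof}

\section{Event-Triggered Fixed-Time Learning Control}

\subsection{Exact Convergence}

\begin{theorem}[Exact learning and exact fixed-time convergence]
\label{thm:exact}
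Suppose that Assumptions~\ref{as:f} and~\ref{as:A} hold, that $\cA$ contains
no oscillatory saddle, and that $\delta=0$. For every $T>0$ there are
$r_0,C>0$ and a controller with at most $2n+m+3$ equally spaced events such
that, for all $f\in\cF$ and $|x(0)|\le r_0$,
\[
 x(t)=0\quad(t\ge T),\qquad |x(t)|+|u(t)|\le C|x(0)|\quad(t\ge0).
\]
If $x(0)\ne0$, the controller also determines $f$ exactly before time $T$.
\end{theorem}

\begin{proof}
Fix a small $\tau\le\min\{T,1\}/(2n+m+2)$ and put $r_0=\tau^{C_*}$. If
$x(0)=0$, hold $u=0$. Otherwise run one round with $r=|x(0)|$ and then hold
$u=0$. Lemma~\ref{lem:id}(i) gives $\hat f_2=f$, so stage (d) ends at the
origin. All states and inputs are bounded by $Gr$.
\end{proof}

\begin{remark}[Finite excitation and optimal control]
Let $\sigma$ be any finite vector of linearly independent real holomorphic
functions on $\BB_{R_0}$. By Lemma~\ref{lem:id}(i), the vectors
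$\int_0^t\sigma(x)$ along the probe span the whole space. The identifier rank
condition assumed in \cite{Vu} therefore holds for every such basis, with
suitable sampling instants in one hold interval. Since $f$ itself is
determined, so is the optimal value function of the true plant for every
running cost.
\end{remark}

\subsection{Convergence Under Measurement Error}

\begin{theorem}[Number of events at finite precision]\label{thm:noise}
Suppose that Assumptions~\ref{as:f} and~\ref{as:A} hold. For every $T>0$ there
are $r_0,\delta_0,C>0$ such that the following hold for $0<\delta\le\delta_0$,
uniformly over $f\in\cF$, $|x(0)|\le r_0$, and the noise.
\begin{itemize}
\item[(i)] Some controller with at most $C\log\log\log(1/\delta)$ events
achieves $|x(T)|\le\delta\,(\log\log(1/\delta))^C$.
\item[(ii)] If $\cA$ consists of sinks and sources, some controller with at
most $C$ events, separated by at least $1/C$, achieves $|x(T)|\le C\delta$.
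\end{itemize}
In both cases $x(t)\in\Omega$ on $[0,T]$.
\end{theorem}

\begin{proof}
Let $\tau_j=2^{-j}\tau_0$, where $\tau_0$ is small and
$2(2n+m+2)\tau_0\le\min\{T,1\}$. Put $\beta=1/(n+1)$, take a large constant
$a_0$, and require $\Lambda>2a_0$. Define $r_j=e^{-a_j}$ by
\[
 a_{j+1}=\min\Big\{\frac\Lambda2,\ \max\Big\{\frac{3a_j}2,\
 \min\Big\{a_j^{1+\beta},\frac{\theta\Lambda}2\Big\}\Big\}\Big\}.
\]
Let $J$ be the first index with $a_J=\Lambda/2$. Run the rounds
$(r_j,\tau_j)$ for $j=0,\dots,J$, and then hold $u=0$.

For $j\le J$ one has $a_j\ge(3/2)^{j-1}a_0$, and hence
$\log(1/\tau_j)\le C\log a_j$. Also $\delta\le r_j^2$. All rounds are thus
admissible when $a_0$ is large.

Suppose that round $j$ starts with $|x|\le r_j$. By \eqref{eq:miss} and
Lemma~\ref{lem:linear}, it ends with
$|x|\le\tau_j^{-C}r_j^2\le e^{-3a_j/2}$. Next apply Lemma~\ref{lem:id}(ii)
with $K=\lceil2a_j^\beta\rceil$. The logarithm of its prefactor is
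$O(a_j^{n\beta}\log a_j)=o(a_j)$. Since $a_j\le\Lambda/2$, the round also ends
with
\[
 |x|\le e^{o(a_j)}\big(e^{-\theta\Lambda}+e^{-2a_j^{1+\beta}}\big)
 \le\exp\big(-\min\{a_j^{1+\beta},\theta\Lambda/2\}\big).
\]
Together these bounds give $|x|\le r_{j+1}$, which closes the induction. The
last round has $r_J^2=\delta$ and ends with $|x|\le\tau_J^{-C}\delta$. Waiting
until $T$ costs a constant factor.

The sequence $a_j$ reaches $\theta\Lambda/2$ after $O(\log\log\Lambda)$ steps,
and $\Lambda/2$ after $O(\log(1/\theta))$ further steps. Thus
$J\le C\log\log\Lambda$ and $\tau_J^{-1}\le(\log\Lambda)^C$, which proves (i).

For (ii), Lemma~\ref{lem:id}(iii) shows that round $0$ ends with
$|x|\le\exp(-\Lambda^{\beta_1}/2)$ when $\delta$ is small. Set
$a_1=\Lambda^{\beta_1}/2$ and use the same recursion afterward. Then $J$ is
bounded independently of $\delta$.
\end{proof}

Any practical design that reaches $|x|\le r_0$ can precede these controllers.
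Under full actuation this gives the following extension.

\begin{corollary}[Full actuation]
Let $m=n$, let $g$ be invertible on $\Omega$, and let $\bar u$ be sufficiently
large. Then the identification and terminal-state conclusions of
Theorems~\ref{thm:exact} and~\ref{thm:noise} hold for all $x(0)\in\Omega$. The
number of additional events is independent of $f$, $x(0)$, and $\delta$.
\end{corollary}

\begin{proof}
On $[0,T/2]$ hold $u=-k_0g(y)^{-1}y$, updated with a fixed period of at most
$k_0^{-2}$. For $\delta\le1/k_0$ this gives $\dot x=-k_0x+O(1)$, uniformly in
large $k_0$. Hence $\Omega$ is invariant and
$|x(T/2)|\le e^{-k_0T/2}+C/k_0\le r_0$ for a suitable $k_0$. Apply the
theorems with deadline $T/2$.
\end{proof}

\section{Unavoidable Zeno Behavior and the Event Lower Bound}

In this section $\delta=0$, and the controller may even know the
linearization.

\begin{assumption}[Generic oscillatory saddle]\label{as:S}
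The input matrix is constant, $g\equiv B$. The set $\cA$ contains an
oscillatory saddle $A$ with no eigenvalue on the imaginary axis and no two
nonreal eigenvalues whose ratio is real and negative.
\end{assumption}

The proof uses a resisting adversary, as in oracle complexity \cite{NY}. After
each event the drift is changed without altering the recorded data, so that
the new arc misses the origin. Lemma~\ref{lem:id}(i) shows that such changes
need not exist for other spectra. Here they exist because the adversary can
keep the complex continuation of every arc closed and of small area. The
closed leaves of linear flows of this type are classical \cite{CKP}.

\subsection{Geometry of Held-Input Orbits}

Choose a nonreal eigenvalue and an eigenvalue whose real part has the opposite
sign. With their conjugates, they define a controllable real block of
dimension $3$ or $4$. Only this block will be perturbed, by functions of its
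own coordinates. The other coordinates are determined by $x(0)$ and the past
inputs, and so carry no information. It therefore suffices to treat the block,
which is renamed $(A,B)$, with $n\in\{3,4\}$. In this block no stable
eigenvalue is a real multiple of an unstable one.

Use real coordinates in which $A$ is normal, and write $v=v^++v^-$ for the
orthogonal splitting into unstable and stable parts. If $m=1$, controllability
gives $B^\pm\ne0$. In that case rescale the two subspaces so that
$|B^+|=|B^-|$, and let $\pi$ be the orthogonal projection onto $B^\perp$.

Take $R$ large and then $\eta$ small. From now on, a drift is a real
holomorphic map $f=Az+h$ on $\BB_\rho$, $R\le\rho\le R+1$, with $h(0)=0$,
$Dh(0)=0$, and $\|h\|_{C^2}\le\eta$. Each such drift defines a member of the
original class $\cF$. For $|u|\le\bar u$, the field $X=f+Bu$ has a unique zero
$e$. This zero is real, and $X(z)=A(z-e)+O(\eta|z-e|)$. Both $e$ and the image
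of $\Omega$ lie in a ball whose radius $C_0$ is independent of $R$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1/4]$ and to $0$ on
$[1/2,\infty)$, and put
\[
 V(z):=|z-\chi(|z|/R)e|^2 .
\]
The balls used below are sublevel sets of $V$, and
$D^j(V-|z-e|^2)=O(|z-e|^{2-j}/R)$ for $j\le2$. Let $\partial_t$ and
$\partial_s$ denote differentiation along the commuting real vector fields $X$
and $iX$. Let $w_j$ be the coordinates of $z-e$ in an orthonormal eigenbasis.
For $a^2+b^2=1$, up to errors $O((\eta+1/R)V)$,
\[
 \partial_tV=2\sum_j\re\lambda_j\,|w_j|^2,\qquad
 (a\partial_t+b\partial_s)^2V=4\sum_j\big(\re((a+ib)\lambda_j)\big)^2|w_j|^2 .
\]
Where $\partial_tV=0$, some stable coordinate and some unstable coordinate
both satisfy $|w_j|^2\ge cV$. Their eigenvalues are linearly independent over
$\R$. Hence $R$ and $\eta$ can be fixed so that
\begin{equation}\label{eq:convex}
 \partial_t^2V\ge cV\ \text{ everywhere},\qquad
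 (a\partial_t+b\partial_s)^2V\ge cV\ \text{ where }\partial_tV=0 .
\end{equation}
Constants may henceforth depend on $R$ and $\eta$.

For real $v$ put $Q(v)=|v^+|^2-|v^-|^2$. If $\dot v=Jv+d$ and
$|J-A|\le\eta$, then normality of $A$ gives
\begin{equation}\label{eq:cone}
 \tfrac{d}{dt}Q(v)\ge c|v|^2-C|d|^2 .
\end{equation}

An \emph{orbit} is a maximal real solution in $\BB_\rho$ for one held input.
Its \emph{lifetime} is the length of its time interval. Below, $L$ is always
sufficiently large. Orbits have three elementary properties.

First, $V$ is convex along an orbit, so reducing $\rho$ leaves the orbit
connected. Second, by \eqref{eq:convex}, speed at least $e^{-L}$ implies
lifetime at most $CL$. Conversely, lifetime at most $L$ implies speed at least
$e^{-CL}$, because $\log|\dot x|$ is Lipschitz in time and the speed at the
boundary is at least $c$. Third,
\begin{equation}\label{eq:chord}
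 |x(t)-x(t')|\ge c\,|x(t')-e|\min\{1,|t-t'|\}.
\end{equation}
To see this, put $\varrho=|x(t')-e|$. By \eqref{eq:cone}, $Q(x-e)$ changes by
at least $c\varrho^2\min\{1,|t-t'|\}$ between the two times. If
$|x(t)-x(t')|\le\varrho$, it changes by at most $C\varrho|x(t)-x(t')|$.
Otherwise \eqref{eq:chord} is immediate.

\begin{definition}[Regular orbit]
Put $Y(x)=\pi f(x)$ if $m=1$, and $Y(x)=x$ if $m\ge2$. An orbit is
\emph{$L$-regular} if $|\dot x|\ge e^{-L}$ and $|Y(x)|\ge e^{-L}$ along it.
\end{definition}

An $L$-regular orbit stays at distance at least $ce^{-L}$ from the origin. If
$m=1$, every input produces speed at least $e^{-L}$ at each of its points.

\subsection{Perturbations Invisible to the Recorded Data}

Two standard facts are needed. By Lelong's monotonicity theorem
\cite[Ch.~III]{Demailly}, the area of a closed analytic curve inside a ball of
radius $r$ with fixed center, divided by $r^2$, is nondecreasing in $r$. By
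the Ohsawa--Takegoshi theorem \cite{OT}, if $\Psi$ is plurisubharmonic on a
ball and $\Psi(q)>-\infty$, there is a holomorphic $F$ with $F(q)=1$ and
$\int|F|^2e^{-\Psi}\le Ce^{-\Psi(q)}$. Here $C$ depends only on the dimension
and a bound for the radius. The potential in Step~3 below is due to Skoda
\cite{Skoda}.

\begin{lemma}[A function vanishing on an orbit]\label{lem:P}
Let an orbit $\mathcal O$ have speed at least $e^{-L}$. Let
$q\in\BB_{\rho-4/L}$ be real, with
$\operatorname{dist}(q,\mathcal O)\ge e^{-L}$. Then there is a holomorphic
function $P$ on $\BB_{\rho-4/L}$, nonnegative at real points, such that $P=0$
on $\mathcal O$, $P(q)=1$, and $\|P\|_{C^2}\le\exp(L^C)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the complex orbit is closed and has area $O(L^2)$.}
Let $z_*(0)$ minimize $V$ on $\mathcal O$. Continue it as an integral curve
$z_*(s)$ of $\partial_s+a\partial_t$, where
$a=-\partial_t\partial_sV/\partial_t^2V$. Then $\partial_tV=0$ along this
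curve. By \eqref{eq:convex}, $\mu(s):=V(z_*(s))$ satisfies
\[
 \mu'=\partial_sV,\qquad
 \mu''=\partial_s^2V-\frac{(\partial_t\partial_sV)^2}{\partial_t^2V}\ge c\mu .
\]
Since $V$ is invariant under conjugation, $\partial_sV=0$ at real points. Thus
$\mu'(0)=0$, while $\mu(0)\ge ce^{-2L}$. It follows that $z_*$ avoids $e$,
reaches $\partial\BB_\rho$ in both directions with $|s|\le CL$, and satisfies
\begin{equation}\label{eq:mu}
 |\mu'(s)|\ge ce^{-2L}|s| .
\end{equation}

Let $\phi_t$ be the real-time flow of $X$. Along $t\mapsto\phi_t(z_*(s))$, the
function $V$ is least at $t=0$. By \eqref{eq:convex}, this flow line also
leaves the ball in both directions within time $CL$. Put
\[
 \Gamma(t+is):=\phi_{t-t(s)}(z_*(s)),\qquad t(s):=\int_0^sa(z_*).
\]
Its domain $\mathcal S\subset\CC$ has area at most $CL^2$. The map $D\phi_t$
is complex linear and carries $X$ to $X$. Hence $\partial_t\Gamma=X(\Gamma)$
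and $\partial_s\Gamma=iX(\Gamma)$, so $\Gamma$ is a holomorphic immersion. The
convexity in $s$ and in $t$ makes $\{V\circ\Gamma\le\rho'^2\}$ compact for
$\rho'<\rho$, so $\Gamma$ is proper. Its image $Z\supset\mathcal O$ is
therefore a closed analytic curve in $\BB_\rho$. Counted with multiplicity,
its area is $\int_{\mathcal S}|\Gamma'|^2\le CL^2$.

\emph{Step 2: $\operatorname{dist}(q,Z)\ge d:=e^{-C_3L}$ for a large $C_3$.}
Suppose that $|q-\Gamma(t+is)|<d$. Flow both points for the real time
$t(s)-t$. The second point moves to $z_*(s)$ with $V$ decreasing. The first
stays real and ends within $de^{CL}$ of $z_*(s)$. Thus $|\mu'(s)|\le de^{CL}$,
and \eqref{eq:mu} gives $|s|\le de^{CL}$. By properness, the vertical segment
from $t+is$ to $t$ lies in $\mathcal S$. Hence $q$ is within $de^{CL}$ of
$\Gamma(t)\in\mathcal O$, a contradiction when $C_3$ is large.

\emph{Step 3: a weight with poles on $Z$.}
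Let $\chi_1$ be a cutoff equal to $1$ on $\BB_{\rho-2/L}$ and supported in
$\BB_{\rho-1/L}$, with $D^j\chi_1=O(L^j)$. On $\BB_{\rho-3/L}$ define
\[
 U(z):=-\int_{\mathcal S}\chi_1(\Gamma)\frac{|\Gamma'|^2}{|\Gamma-z|^2}\le0 .
\]
Regularize the kernel as $k_\epsilon(w)=-(|w|^2+\epsilon)^{-1}$, and let
$\mathcal H$ be its complex Hessian. The trace of $\mathcal H$ on any complex
two-plane is at least
$2(|w|^2+\epsilon)^{-2}-2|w|^2(|w|^2+\epsilon)^{-3}\ge0$. For a unit vector
$\xi$ and $w=\Gamma-z$, this reads
\[
 \mathcal H(\xi,\xi)|\Gamma'|^2\ge-\mathcal H(\Gamma',\Gamma')
 +2\re\big(\mathcal H(\xi,\Gamma')\langle\Gamma',\xi\rangle\big).
\]
The left side, integrated against $\chi_1(\Gamma)$, is the Levi form of the
regularized $U$. With $\zeta=t+is$, the terms on the right are derivatives:
\[
 \mathcal H(\Gamma',\Gamma')
 =\partial_\zeta\partial_{\bar\zeta}\,k_\epsilon(\Gamma-z),\qquad
 \mathcal H(\xi,\Gamma')\langle\Gamma',\xi\rangle
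 =\partial_{\bar\zeta}\Big[\langle\Gamma',\xi\rangle
 \sum_j\xi_j(\partial_jk_\epsilon)(\Gamma-z)\Big].
\]
Integrate them by parts. The derivatives fall on $\chi_1(\Gamma)$ and are
supported where $|\Gamma-z|\ge1/L$. The Levi form is therefore at least
$-CL^4\int|\Gamma'|^2\ge-CL^6$. Letting $\epsilon\downarrow0$ shows that
$\Psi:=2n(U+CL^6|z|^2)$ is plurisubharmonic.

By monotonicity, the area of $Z$ within distance $r$ of $q$ is at most
$CL^4r^2$. With Step~2, this gives $U(q)\ge-CL^4\log(1/d)\ge-CL^5$. Near any
$z_0\in Z\cap\BB_{\rho-3/L}$, integration over one smooth branch gives
$U(z)\le\log|z-z_0|+O(1)$. Thus $e^{-\Psi}$ is not integrable near $z_0$.

The Ohsawa--Takegoshi function $F$ on $\BB_{\rho-3/L}$ consequently vanishes
on $Z$ and satisfies $\int|F|^2\le\exp(CL^6)$. Take
$P(z)=F(z)\overline{F(\bar z)}$ and apply Cauchy's estimates.
\end{proof}

In the next three lemmas, $\mathcal O_1,\dots,\mathcal O_k$ are $L$-regular
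orbits of $f$ with inputs $u_1,\dots,u_k$, and $k\le L$. They are called the
\emph{old orbits}.

\begin{lemma}[Separation]\label{lem:sep}
Let $m=1$, and let $x(\cdot)$ be an orbit of $f$ in $\BB_{\rho-1/L}$ that is
not $2L$-regular. Consider any time interval of length $e^{-2L}$ on which its
speed is at least $e^{-2L}$. At some time in this interval, $x$ is at distance
at least $e^{-CL}$ from the origin and from all old orbits.
\end{lemma}

\begin{proof}
Let $u$ be the input of $x$, and let $x_j$ parametrize $\mathcal O_j$. Suppose
that $|x(t)-x_j(t')|+|u-u_j|\le e^{-C_4L}$ for some $t,t'$, with $C_4$ large.
Gronwall's inequality over the lifetime of $\mathcal O_j$ then keeps $x$
within $e^{-2L}$ of $\mathcal O_j$. This would make $x$ $2L$-regular.

Thus, for $C_5\gg C_4$, the inequality $|x(t)-x_j(t')|\le e^{-C_5L}$ forces
$|u-u_j|\ge e^{-C_4L}/2$. At such a pair of times,
\[
 |\dot x\wedge\dot x_j|\ge|u-u_j|\,|B|\,|\pi\dot x_j|-Ce^{-C_5L}
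 \ge e^{-(C_4+2)L}.
\]
Cut both curves into time intervals of length at most $e^{-C_5L}$. On any pair
of pieces that come within $d\le e^{-C_5L}$ of each other, the map
$(t,t')\mapsto x(t)-x_j(t')$ has an inverse with Lipschitz constant $e^{CL}$.
There are at most $e^{CL}$ pairs. The times at which $x$ is within $d$ of an
old orbit therefore have measure at most $de^{CL}$. By \eqref{eq:chord}, the
same holds for the origin. Choose $d=e^{-C'L}$ with $C'$ large.
\end{proof}

\begin{lemma}[Localized analytic perturbation]\label{lem:kick}
Let $x(t)$, $t\in I$, be part of an orbit in $\BB_{\rho-4/L}$, and let
$W=[\bar t-\ell,\bar t+\ell]\subset I$ with $e^{-2L}\le\ell\le1/2$. Suppose
that $q=x(\bar t)$ is at distance at least $e^{-CL}$ from the origin and the
old orbits. Suppose also that, for some $s\ge e^{-2L}$,
\[
 |x(t)-q|\le s\ \text{ on }I,\qquad |x(t)-q|\ge cs\ \text{ on }I\setminus W.
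\]
Then there is a holomorphic function $\Phi$ on $\BB_{\rho-4/L}$, nonnegative
at real points and zero on the old orbits, with $\Phi(0)=0$, $D\Phi(0)=0$, and
\[
 \|\Phi\|_{C^2}\le e^{-L^2},\qquad
 \kappa:=\int_W\Phi(x(t))\,dt\ge\exp(-L^{C}),\qquad
 \Phi(x(t))\le\kappa e^{-L^2}\ \text{ on }I\setminus W.
\]
The constants do not depend on the length of $I$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:P} to each old orbit, with $CL$ in place of $L$. Let $P$
be the product of the resulting functions and $(z\cdot z)/|q|^2$, where the
dot is the bilinear product. Then $P(q)=1$ and $\|P\|_{C^2}\le e^{L_1}$, where
$L_1=L^C\ge L^2$. With $N=\lceil L_1^2\rceil$, put
\[
 \Phi_0(z)=P(z)\big(1-(z-q)\cdot(z-q)/s^2\big)^{2N}.
\]
One has $\Phi_0(x(t))\ge1/4$ for $|t-\bar t|\le e^{-2L_1}$, and
$\Phi_0(x(t))\le e^{L_1-cN}$ on $I\setminus W$. Also
$\|\Phi_0\|_{C^2}\le e^{CLN}$. Take $\Phi=e^{-L_1^4}\Phi_0$.
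\end{proof}

\begin{lemma}[One move of the adversary]\label{lem:move}
Let $p$ lie on an old orbit, with $|p|\le C_0$, and let $|u|\le\bar u$. There
is a real holomorphic $\tilde f$ on $\BB_{\rho-C/L}$ with
$\|\tilde f-f\|_{C^2}\le2e^{-L^2}$, which agrees with $f$ on the old orbits
and to first order at $0$, and has the following property. If $m=1$, its orbit
through $p$ with input $u$ is $L^C$-regular. If $m\ge2$, that orbit is
$L'$-regular for some $L'$ or is contained in an old orbit.
\end{lemma}

\begin{proof}
First let $m=1$. Let $x$ be the orbit with $x(0)=p$ and input $u$. Two
perturbations are made. If the orbit is already $2L$-regular before either of
them, the proof is finished. Otherwise Lemma~\ref{lem:sep} applies.

Each perturbation has the form $\tilde f=f+\Phi w$, with $w$ a real unit
vector. Let $\tilde x$ be the perturbed orbit through $p$, and put
$\Delta=\tilde x-x$. Then
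\begin{equation}\label{eq:Delta}
 \dot\Delta=J\Delta+\Phi(x)w,\qquad\Delta(0)=0,\qquad
 J:=\int_0^1D\tilde f(x+\sigma\Delta)\,d\sigma .
\end{equation}
For $|t|\le CL$, and while $\tilde x\in\BB_{\rho-5/L}$, it follows that
\begin{equation}\label{eq:close}
 |\Delta|+|J-Df(x)|\le e^{CL-L^2}.
\end{equation}

\emph{Step 1: making the lifetime short.}
The speed at $p$ is at least $e^{-L}$. Reverse time if necessary, which
interchanges the stable and unstable subspaces, so that $\partial_tV(p)\le0$.
By \eqref{eq:convex}, the backward lifetime is at most $CL$. By
\eqref{eq:close}, this remains true in $\BB_{\rho-6/L}$ after the
perturbation.

Let $C_6$ be large. If the forward lifetime is at most $L^{C_6}$, skip this
step. Otherwise $V(x(t))\le V(p)$ on $I=[0,L^{C_6}/2]$, because the orbit
exits within time $CL$ of returning to the level $V(p)$. Thus
$|x-e|\le|p-e|$ on $I$. Fix a small constant $\ell$, and choose
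$\bar t\in[\ell,2\ell]$ by Lemma~\ref{lem:sep}. By \eqref{eq:chord},
Lemma~\ref{lem:kick} applies with $s=2|p-e|$.

Choose $w$ in the unstable subspace. Equation \eqref{eq:Delta} gives
$\Delta(3\ell)=\kappa(w+O(\ell))$, so $Q(\Delta(3\ell))\ge\kappa^2/2$. At
later times in $I$, \eqref{eq:cone} gives
\[
 \tfrac d{dt}Q(\Delta)\ge cQ(\Delta)-C\kappa^2e^{-2L^2}
 \ge\tfrac c2Q(\Delta).
\]
Hence $\tilde x$ leaves the ball by time $C\log(1/\kappa)$. This time lies in
$I$ when $C_6$ is large. In either case the lifetime is now at most $L^C$.
Rename the drift, the orbit, and the reduced radius, and replace $L$ by a
fixed power of $L$. The speed is then at least $e^{-L}$.

\emph{Step 2: keeping $Y$ away from zero.}
Write $Y(t)=Y(x(t))$, so that $|Y(0)|\ge e^{-L}$. Put
$\epsilon_1=\exp(-L^{C_7})$. The constant $C_7$ is chosen so that
$\epsilon_1\le\kappa^2$ below. This is possible because the lower bound for
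$\kappa$ does not depend on $C_7$.

If $|Y|\ge\epsilon_1$ on the part of the orbit in $\BB_{\rho-6/L}$, the proof
is finished. Otherwise choose $t_*$ on this part with $|Y(t_*)|<\epsilon_1$.
After a time reversal, $t_*>0$. On the whole orbit,
\begin{equation}\label{eq:simple}
 |Y(t)|\ge e^{-CL}|t-t_*|-C\epsilon_1 .
\end{equation}
Indeed, $Q(\dot x)$ increases at rate at least $ce^{-2L}$ by \eqref{eq:cone},
whereas $Q(B)=0$ gives $|Q(\dot x)|\le C|\pi\dot x|=C|Y|$.

Let $s_0=\max_{[0,t_*]}|x-p|\ge ce^{-L}$. Consider the first times at which
$|x-p|$ equals $s_0/4$ and $3s_0/4$. At one of them, say $t'$, one has
$\varrho:=|x(t')-e|\ge s_0/4$. Put $\ell=c_1s_0/\varrho$ with $c_1$ a small
constant. For $|t-t'|\le3\ell$, the speed is comparable to $\varrho$ and the
displacement from $x(t')$ is less than $s_0/8$. These times therefore lie in
$(0,t_*)$. Choose $\bar t$ within $\ell$ of $t'$ by Lemma~\ref{lem:sep}. By
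\eqref{eq:chord}, Lemma~\ref{lem:kick} applies with $I=[0,t_*+e^{-2L}]$ and
$s=3s_0$. On $I$ one then has $|\Delta|\le\kappa e^{CL}$. Also
$\kappa\le e^{-L^2}$.

The map $Y$ takes values in a space of dimension at least two. Choose a unit
vector $v_*$ in that space orthogonal to $\dot Y(t_*)$. Solve
\[
 \dot\xi=-Df(x)^\top\xi,\qquad\xi(t_*)=DY(x(t_*))^\top v_* ,
\]
and set $w=\xi(\bar t)/|\xi(\bar t)|$. Since $Df$ is uniformly invertible,
$|\xi(t_*)|\ge c$. Since $\ell$ is small, $\xi\cdot w\ge e^{-CL}$ on $W$. By
\eqref{eq:Delta} and \eqref{eq:close},
\begin{equation}\label{eq:push}
 \xi(t_*)\cdot\Delta(t_*)
 =\int_W\Phi(x)\,\xi\cdot w\,dt+O(\kappa e^{CL-L^2})\ge\kappa e^{-CL}.
\end{equation}

Let $\tilde Y(t)$ be the corresponding quantity for the perturbed drift and
orbit. If $|t-t_*|\ge e^{-L^2/2}$, then \eqref{eq:close} and
\eqref{eq:simple} give $|\tilde Y(t)|\ge e^{-L^2}$. All other times lie in
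$I\setminus W$, and at them
\[
 \tilde Y(t)=Y(t)+DY(x(t_*))\Delta(t_*)+O(\kappa e^{CL-L^2/2}).
\]
Among these times, if $|t-t_*|\ge\kappa e^{C_8L}$ with $C_8$ large, then
\eqref{eq:simple} gives $|\tilde Y(t)|\ge\kappa$. At the remaining times,
$v_*\cdot Y(t)=O(\epsilon_1+|t-t_*|^2)=O(\kappa^2e^{CL})$. Then
\eqref{eq:push} gives $v_*\cdot\tilde Y(t)\ge\kappa e^{-CL}$. Thus
$|\tilde Y|\ge\kappa^2$ on the whole perturbed orbit in $\BB_{\rho-6/L}$. Its
speed is at least $e^{-L}/2$, so it is $L^C$-regular.

\emph{Several inputs.}
Each old orbit is a closed embedded real-analytic curve in the real ball. The
new orbit therefore either lies in an old orbit, which includes the stationary
case, or meets the old orbits and the origin only at isolated times. In the
first case there is nothing to prove. In the second case this observation
replaces Lemma~\ref{lem:sep}, and it is made again before Step~2.

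Perform Step~1 only if the lifetime is infinite, and Step~2 only if $x(t_*)=0$
for some $t_*$. In each step, first choose $\bar t$ in the stated interval and
off the isolated times. Then take $L$ so large that the required lower bounds
hold. Inequality \eqref{eq:simple} now follows from \eqref{eq:chord}, and $DY$
is the identity. The rest of the proof is unchanged.
\end{proof}

\subsection{Lower Bound and Spectral Criterion}

\begin{theorem}[Impossibility and event lower bound]\label{thm:lower}
Suppose that Assumptions~\ref{as:f}--\ref{as:S} hold and $\delta=0$. For
almost every $x(0)\in\Omega$ and every controller, there is $f\in\cF$ with
$Df(0)=A$ for which the following hold as long as the state has not left
$\Omega$.
\begin{itemize}
\item[(i)] If $[0,t]$ contains finitely many events, then $x(t)\ne0$.
\item[(ii)] If $m=1$ and $[0,t]$ contains at most $N$ events, then
$|x(t)|\ge\exp(-\exp(C^N))$.
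\end{itemize}
The constant $C$ may depend on $x(0)$, but not on the controller or on $t$.
\end{theorem}

\begin{proof}
Start with the linear drift on $\BB_{R+1}$. Its zero-input orbit through
$x(0)$ is $L_0$-regular for all large $L_0$, provided that $x(0)^\pm\ne0$ and,
if $m=1$, that $e^{tA}x(0)$ never meets the line $\R A^{-1}B$. The block has
dimension at least three, so these conditions exclude a null set. Declare this
orbit old.

At the event $t_k$ the state lies on an old orbit, and the controller selects
$u_k$. Apply Lemma~\ref{lem:move} with $L=L_k$. Declare the resulting orbit
old unless it is contained in an old one. Choose $L_{k+1}\ge L_k^2$ so that
all old orbits are $L_{k+1}$-regular. If $m=1$, one can take
$L_{k+1}=L_k^C$. The new drift produces the same record up to $t_k$, and hence
the same events and inputs. Run the controller on it until the next event.
Stop if there is no further event or if the state leaves $\Omega$.

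For large $L_0$, one has $\sum_kC/L_k<1$ and $\sum_k2e^{-L_k^2}<\eta$, and
there are never more than $L_k$ old orbits. All drifts in the construction
therefore satisfy the standing bounds, and they converge on $\BB_R$ to a drift
$f$. Every old orbit is an orbit of $f$. By induction on $k$, the closed-loop
trajectory for $f$ is the one just constructed. If $[0,t]$ contains $N$
events, then $x(t)$ lies on an $L_N$-regular orbit, so
$|x(t)|\ge ce^{-L_N}$. For $m=1$, $L_N=L_0^{C^N}$.
\end{proof}

For exact measurements and a deadline $T$, let $\mathcal N(\varepsilon)$ be
the least $N$ with the following property. One controller, for all $f\in\cF$
and $|x(0)|\le r_0$, uses at most $N$ events in $[0,T]$, keeps the state in
$\Omega$, and achieves $|x(T)|\le\varepsilon$.

\begin{corollary}[Spectral criterion]\label{cor:main}
Let $g\equiv B$ and $\cA=\{A\}$, and fix $T,M,\bar u>0$ and $R_0>1$. For
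almost every pair $(A,B)$ and all sufficiently small $r_0>0$, the following
hold.
\begin{itemize}
\item[(i)] If $A$ is not an oscillatory saddle, then
$\mathcal N(0)\le2n+m+3$.
\item[(ii)] If $A$ is an oscillatory saddle, then $\mathcal N(0)=\infty$ and
$\mathcal N(\varepsilon)=O(\log\log\log(1/\varepsilon))$ as
$\varepsilon\to0$. If also $m=1$, then
$\mathcal N(\varepsilon)=\Theta(\log\log\log(1/\varepsilon))$.
\end{itemize}
\end{corollary}

\begin{proof}
Assumption~\ref{as:A} holds for almost every pair, and the spectral conditions
in Assumption~\ref{as:S} hold for almost every oscillatory saddle. Apply
Theorems~\ref{thm:exact} and~\ref{thm:lower}. For the upper bound in (ii), run
the controller of Theorem~\ref{thm:noise}(i) designed for
$\delta=\varepsilon^2$ on the exact measurements.
\end{proof}

\begin{remark}[Resonant spectra]
Some nonresonance condition is needed in Theorem~\ref{thm:exact}. The
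obstruction is a first integral, as in \cite{Shumaylov}. Let $n=2$,
$g\equiv B$, and $\operatorname{tr}A=0$, so that $A$ is not an oscillatory
saddle. Start from $f=Ax$. For a polynomial Hamiltonian drift, each held input
conserves a polynomial Hamiltonian $H_u$.

Suppose that the past trajectory lies in the zero set of a polynomial $P$ with
$P(0)\ne0$. Initially take $P=|x-x(0)|^2$, with $x(0)\ne0$. Choose a
polynomial $S$ with $P^2S=1+O(|x|^3)$. At an event at the point $p$, add a
small multiple of $P^2S$ to the Hamiltonian so that $H_u(p)\ne H_u(0)$. This
changes neither the record nor $A$, and the new arc misses the origin.
Multiply $P$ by $H_u-H_u(p)$ and repeat. With summable perturbations, the
limit drift lies in $\cF$ and is not steered to the origin in finitely many
events.
\end{remark}

\subsection{Example}

Consider
\[
 \dot x=\begin{bmatrix}-1&1&0\\-1&-1&0\\0&0&a\end{bmatrix}x+h(x)
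 +\begin{bmatrix}0\\1\\1\end{bmatrix}u,\qquad a=\pm\sqrt2,
\]
where $h$ is unknown and satisfies Assumption~\ref{as:f}. The pair is
controllable, with eigenvalues $-1\pm i$ and $a$. If $k_1\ne k_2$, then
$|k\cdot\lambda|\ge1$. Otherwise $|k\cdot\lambda|=|ak_3-2k_1|\ge c/|k|$. Thus
\eqref{eq:dio} holds.

For $a=-\sqrt2$ and small nonzero initial states, ten events with exact
measurements identify $h$ and bring the plant exactly to rest. Under
measurement error $\delta$, a bounded number of events gives accuracy
$O(\delta)$. For $a=\sqrt2$, no Zeno-free controller reaches the origin for
every $h$, however small $M$ is. Accuracy $\varepsilon$ then requires
$\Theta(\log\log\log(1/\varepsilon))$ events.

\section{Conclusion}

For unknown analytic drifts, constant input matrices, and almost every
linearization, exact local fixed-time control with finitely many events is
possible from exact measurements if and only if the equilibrium is not an
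oscillatory saddle. At Diophantine sinks and sources, a bounded number of
events also reaches the level of the measurement error. At generic oscillatory
saddles a residual is unavoidable in the worst case, and for one input the
number of events needed to reduce it to $\varepsilon$ has order
$\log\log\log(1/\varepsilon)$. The optimal order for several inputs, the
optimal order under noise at saddles with real spectrum, and the
classification of resonant spectra are not settled here.

\end{document}
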